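\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}

\title{Termwise optimality of the leave-subject-out cross-validation\\ in additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothing parameters of an additive model for longitudinal data are usually chosen together, by minimizing one leave-subject-out cross-validation score. The existing justification concerns the error of the whole fit. It says nothing about a term whose error is of smaller order than that of another term. We show that cross-validation is optimal for each term separately. For regression splines, the loss of every fitted curve is asymptotically that of an oracle who knows all the other terms and picks the best number of knots, however different the rates of the terms are. The linear coefficients are asymptotically normal without undersmoothing. For penalized splines, the oracle loss is attained up to a remainder of the order of the saturation rate, and this order cannot be improved. The errors need only four moments, the working correlation may be misspecified, and the cluster sizes may grow. The main condition is that the dependence between covariates has more than half a derivative, and the exponent $1/2$ is sharp. The held-out residuals are weighted by the working correlation. We show that without these weights cross-validation can miss the optimal rate.
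\end{abstract}

\section{Introduction}\label{sec1}
Additive and partially linear additive models are popular for longitudinal and clustered data, largely because each fitted term can be plotted and interpreted on its own. Every term has a smoothing parameter, and in practice all of them are chosen at once by minimizing a single prediction criterion. For clustered data the usual criterion is the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991). Xu and Huang (2012) gave it a theoretical basis. They proved that, at nonrandom penalty parameters and up to an additive quantity free of these parameters, the LsoCV score is equivalent to the squared error loss of the whole fit.

Even exact minimization of that loss would not show that the individual curves are properly smoothed. The terms generally converge at different rates. One of them then dominates the total loss, and the others can be badly tuned with no first-order effect on it. This difficulty is built into longitudinal designs. In the first simulation of Xu and Huang (2012), one covariate is constant within subjects and another varies from visit to visit. With $n$ subjects and $T$ visits, the two curves are estimated from about $n$ and $nT$ observations. This paper asks whether one cross-validation score can tune all the terms correctly at the same time.

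Subject $i=1,\dots,n$ has a response vector $y_i=(y_{i1},\dots,y_{in_i})^T$. Given the covariates, the subjects are independent and
\begin{equation}\label{model}
E(y_{ij})=x_{ij0}^T\beta_0+\sum_{k=1}^m f_k(x_{ijk}),\qquad \Cov(y_i)=\Sigma_i ,
\end{equation}
with unknown $\Sigma_i$. After expanding each $f_k$ in a basis, one minimizes
\begin{equation}\label{pls}
\sum_{i=1}^n (y_i-X_i\beta)^TW_i^{-1}(y_i-X_i\beta)+\sum_{k=1}^m\lambda_k\beta^TS_k\beta .
\end{equation}
Here $W_i$ is a predetermined working correlation matrix, whose scale is immaterial, and $S_k$ penalizes the roughness of $f_k$ alone. For penalized splines the tuning parameters are the $\lambda_k$. For regression splines all $\lambda_k$ are zero and the numbers of knots are tuned.

Our benchmark for $f_k$ is an oracle with two advantages. It knows every other term exactly, and it smooths the remaining univariate problem with the parameter that minimizes the actual loss. We prove that the ordinary joint fit, tuned by cross-validation, matches this oracle for every $k$. For regression splines the effect of all the other terms on the $k$th curve is of parametric order. For penalized splines it is at most of the order of the fastest rate that the penalty permits. No relation between the smoothness of the different $f_k$ is assumed, and their coefficients need not decay regularly. As far as we know, these results are new even for independent observations and ordinary leave-one-out cross-validation.

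The classical optimality theorems [Li (1986, 1987), Kneip (1994)] and their counterparts for correlated data [Gu and Ma (2005), Xu and Huang (2012)] concern the total loss. Oracle properties for single terms have been obtained by other means. Two-stage methods start from a deliberately undersmoothed pilot fit [Horowitz and Mammen (2004), Horowitz, Klemel\"a and Mammen (2006), Wahl (2014), Gregory, Mammen and Wahl (2021)]. For smooth backfitting, Mammen and Park (2005) select bandwidths from the data in a setting where the terms share a common rate. Van de Geer and Muro (2015) show that a joint penalized fit can estimate two terms at their own rates when the penalties are suitably prescribed. Our question is whether the parameters that are actually selected have this property, with the exact constant.

The corresponding question for $\beta_0$ goes back to Rice (1986), who showed that a smoothing spline tuned for prediction can bias the linear coefficient. Chen and Shiau (1994) obtained root-$n$ normality with data-driven smoothing for modified estimators. For series estimators, Donald and Newey (1994) showed that smooth dependence between covariates removes the need to undersmooth, and Qiu, Luedtke and Carone (2021) gave conditions for efficient plug-in estimation with a cross-validated number of terms. Our Condition 3 is of the kind used by Donald and Newey and by Wahl. Measuring errors in a negative Sobolev norm of order above $1/2$ is also a familiar device; see Castillo and Nickl (2013) and, for the related plug-in property, Bickel and Ritov (2003). The new step is to control this norm, for all the interacting terms at once, from the minimizing property of cross-validation alone.

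Section~\ref{sec2} states the conditions, gives a spline model in which they hold, and presents the main results. Section~\ref{sec3} shows where termwise optimality ends. All proofs are in the Appendix.

\section{Leave-subject-out cross-validation}\label{sec2}
Let $\hat y_i^{[-i]}$ be the prediction of $y_i$ obtained by minimizing \eqref{pls} without subject $i$. We study
\begin{equation}\label{cv}
\CV=\sum_{i=1}^n\bigl(y_i-\hat y_i^{[-i]}\bigr)^TW_i^{-1}\bigl(y_i-\hat y_i^{[-i]}\bigr).
\end{equation}
Under working independence this is $n$ times the LsoCV score. For other $W_i$ it differs from the score of Xu and Huang (2012), which omits the weights. Weighted scores have been used before, for example by Cantoni et al.\ (2007). Section~\ref{sec-unw} explains why the weights matter here.

\subsection{Heuristic explanation}
An error in $\hat f_l$ enters $\hat f_k$ through its regression on the $k$th covariate. If the covariates depend smoothly on each other, this regression damps the basis functions with indices between $J$ and $2J$ by a factor $J^{-t}$. Now cross-validation does not discard such a block unless its squared signal is at most of order $J$, in units of the noise variance, because otherwise less smoothing would lower the score. The block therefore transmits an error of order $J^{1/2-t}$. If $t>1/2$, the sum over $J=1,2,4,\dots$ is bounded, whatever $f_l$ may be. The proof has to make this precise when every term is contaminated by all the others and all the parameters are random.

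\subsection{Termwise loss functions}
Stack the data of all subjects and multiply by $W^{-1/2}$, where $W=\operatorname{diag}(W_1,\dots,W_n)$. This gives
\[
Y=\mu_0+\mu_1+\dots+\mu_m+\eps,\qquad \Cov(\eps)=\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_n),
\]
where $\mu_0$ is the linear part, $\mu_k$ represents $f_k$, and $\Omega_i=W_i^{-1/2}\Sigma_iW_i^{-1/2}$. Let the $p_k$ columns of $\Phi_k$ be an orthonormal basis for the transformed design of term $k$. Put
\[
\Phi=(\Phi_0,\dots,\Phi_m),\quad \Gamma=\Phi^T\Phi,\quad p=\sum_kp_k,\quad
\theta_k=\Phi_k^T\mu_k,\quad r_k=\mu_k-\Phi_k\theta_k,\quad r=\sum_kr_k .
\]
Thus $r_0=0$. Let $\Pi$ be the orthogonal projection onto the columns of $\Phi$. A subscript $i$ on a stacked vector, or $ii$ on a square matrix, selects the block of subject $i$.

A tuning parameter for term $k$ is identified with a vector of weights $w_k$ in a set $\cW_k\subset[0,1]^{p_k}$. The linear part has all its weights equal to one. Given $w=(w_0,\dots,w_m)\in\cW=\prod_k\cW_k$, let $\hat\theta(w)$ minimize
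\begin{equation}\label{canon}
\|Y-\Phi b\|^2+\sum_{k,j}(w_{kj}^{-1}-1)b_{kj}^2
\end{equation}
over $b$, with $b_{kj}=0$ when $w_{kj}=0$. Both standard methods have this form. For regression splines with nested knots, $\Phi_k$ is the Gram--Schmidt basis and $w_{kj}=1\{j\le K_k\}$. For penalized splines, $\Phi_k$ diagonalizes the penalty, with increasing eigenvalues $\gamma_{kj}$, and $w_{kj}=(1+\lambda_k\gamma_{kj})^{-1}$ for $\lambda_k\in[0,\infty]$. Weight vectors will also denote the corresponding diagonal matrices. Let $\hat w$ minimize $\CV(w)$ over all of $\cW$.

The fitted $k$th term and its oracle counterpart are
\[
\hat\mu_k(w)=\Phi_k\hat\theta_k(w),\qquad \hat\mu_k^o(w_k)=\Phi_kw_k\Phi_k^T(\mu_k+\eps).
\]
Their losses, and the oracle risk, are
\[
L_k(w)=\|\hat\mu_k(w)-\mu_k\|^2,\qquad L_k^o(w_k)=\|\hat\mu^o_k(w_k)-\mu_k\|^2,\qquad R_k(w_k)=EL_k^o(w_k).
\]
Write $R_k^*=\min_{\cW_k}R_k$. The losses are not divided by the sample size, so a loss of order one corresponds to the parametric rate.

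\subsection{Regularity conditions}
The numbers $m$, $p_0$, $t$ and $q$ are fixed. Everything else may vary with $n$. The letters $c$ and $C$ denote positive constants that do not.

\medskip\noindent\textit{Condition 1.} The $\eps_i$ are independent with mean zero, $cI\le\Omega_i\le CI$, and $E(u^T\eps_i)^4\le C\|u\|^4$ for all $u$.

\medskip\noindent\textit{Condition 2.} $\Gamma\ge cI$.

\medskip\noindent\textit{Condition 3.} For some $t\in(1/2,1]$ and all $x\in\mathbb R^p$,
\begin{equation}\label{weak}
\|(\Gamma-I)x\|\le C\|x\|_-,\qquad\text{where }\ \|x\|_-^2=\sum_{k,j}j^{-2t}x_{kj}^2 .
\end{equation}

\noindent\textit{Condition 4.} With $h=\max_i\tr(\Pi_{ii})$ and $P=p+\|r\|^2$, we have $hP\log n\to0$ and $\|\Phi^Tr\|\to0$.

\medskip\noindent\textit{Condition 5.} For $k\ge1$, the set $\cW_k$ is compact and totally ordered coordinatewise. Each $w_k\in\cW_k$ is nonincreasing in $j$ and satisfies $\sum_jw_{kj}\le C(1+\sum_jw_{kj}^2)$. For some $q\in[1,\infty]$ and every real $J\ge1$ there is $w_k^{(J)}\in\cW_k$, nondecreasing in $J$, such that
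\[
\sum_jw_{kj}^{(J)}\le CJ,\qquad 1-w_{kj}^{(J)}\le C(j/J)^{2q}\quad(j\le J).
\]
For $q=\infty$ the last requirement means that $w_{kj}^{(J)}=1$ for $j\le J$.

\medskip
Condition 1 combines the moment condition of Xu and Huang (2012) with $cW_i\le\Sigma_i\le CW_i$. It does not bound the cluster sizes or the eigenvalues of $\Sigma_i$. Condition 2 makes the terms identifiable. Condition 3 says that the high-frequency part of one term is only weakly correlated with the other terms. In Condition 4 the leverage $h$ is typically of order $p/n$. The largest bases should then have somewhat fewer than $n^{1/2}$ elements and approximate the $f_k$ reasonably well.

Condition 5 holds with $q=\infty$ for regression splines. For a penalty on the $q$th derivative, the positive eigenvalues $\gamma_{kj}$ are of order $j^{2q}$ after rescaling, and one takes $\lambda_k=J^{-2q}$. Letting $J\to\infty$ shows that the vector $\mathbf 1$ of unit weights always belongs to $\cW$. The remainder in our results is
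\begin{equation}\label{D}
D=\Bigl(p+\sum_{k\ge1}\|\mu_k\|^2\Bigr)^{1/(4q+1)},\qquad\text{so that } D=1\text{ for regression splines.}
\end{equation}

\subsection{An example: Subject-level and observation-level covariates}\label{sec-ex}
Suppose that the covariates of different subjects are independent and identically distributed, with $n_i=T\ge2$, where $T$ may grow with $n$. Each $x_{ij}$ lies in a unit cube of fixed dimension. The subject-level coordinates are functions of a latent variable $Z_i$ and have a joint density between $c$ and $C$. Given $Z_i$, the vectors of observation-level coordinates are independent and identically distributed over $j$, with a density between $c$ and $C$. The densities of single coordinates, and of pairs of distinct coordinates of $(x_{i1},x_{i2})$, have Lipschitz constants at most $C$; here a subject-level coordinate is counted once. The covariates may thus be correlated with each other and over visits.

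Each $f_k$ is a fixed function of its own coordinate. The linear part consists of an intercept and the remaining coordinates. Set $\nu_k=1$ for a subject-level coordinate and $\nu_k=T$ for an observation-level one. We use the exchangeable working matrix $W_i=I+\kappa\mathbf 1\mathbf 1^T$ with any fixed $\kappa>0$. The covariance bounds in Condition 1 then hold, for instance, for a random intercept plus a stationary autoregressive error.

Each $f_k$ is fitted by splines of a fixed positive degree, with knots taken in order from $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$. The full basis has dimension $p_k\asymp n^a$, where $1/3\le a<1/2$. One tunes either the dimension, by first raising the polynomial degree and then adding knots, or a penalty $\lambda_k\int(f^{(q)})^2$ with $q$ at most the degree. The $f_k$ and their bases are centered to be $W^{-1}$-orthogonal to the constant in the sample.

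\begin{prop}\label{prop}
Suppose that $f_k$ is H\"older of order $s_k>1/2$, where $s_k$ is at most the degree plus one, and that $\nu_kp^{1-2s_k}\log n\to0$ for $k=1,\dots,m$. Then Conditions 2, 3 and 5 hold with probability tending to one, and the limits in Condition 4 hold in probability.
\end{prop}

If Condition 1 holds given the covariates, the results below therefore apply to this model. For bounded $T$, any $s_k>1/2$ are allowed. For $T\le n^b$ it suffices to have $s_k>b+1/2$ for the observation-level terms and to take $a$ close to $1/2$.

\subsection{Termwise optimality}
\begin{theorem}\label{main}
Under Conditions 1--5, for every $k=0,\dots,m$,
\begin{align}
\|\hat\mu_k(\hat w)-\hat\mu_k^o(\hat w_k)\|^2&=O_p(D),\label{main1}\\
L_k(\hat w)-\min_{\cW_k}L_k^o&=O_p\bigl\{D+(DR_k^*)^{1/2}+(R_k^*)^{3/5}\bigr\}.\label{main2}
\end{align}
In particular, $L_k(\hat w)=O_p(R_k^*+D)$, and
\begin{equation}\label{ratio}
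\frac{L_k(\hat w)}{\min_{\cW_k}L_k^o}\to1\quad\text{in probability whenever }R_k^*/D\to\infty .
\end{equation}
\end{theorem}

The oracle risks of the other terms do not appear in these bounds. For regression splines, \eqref{ratio} requires only $R_k^*\to\infty$, the usual condition for a single smoother. A term with bounded oracle risk, such as one that is identically zero, is estimated at the parametric rate. In the example with $T\le n^b$ and $a$ close to $1/2$, regression splines have $R_k^*=O_p\{(n\nu_k)^{1/(2s_k+1)}\}$. The mean squared errors $L_k(\hat w)/(n\nu_k)$ are then simultaneously of order at most
\[
n^{-2s_k/(2s_k+1)}\ \text{ for subject-level terms},\qquad (nT)^{-2s_k/(2s_k+1)}\ \text{ for observation-level terms}.
\]

\begin{remark}
For penalized splines in the example with bounded $T$, we have $D=O(n^{1/(4q+1)})$. If $f_k$ is not a polynomial of degree below $q$, then $R_k\ge c\{n\lambda_k^2+\min(p_k,\lambda_k^{-1/(2q)})\}$ for $\lambda_k\le1$ and $R_k\ge cn$ otherwise, with probability tending to one. Hence $R_k^*\ge cD$. Every such term therefore attains its oracle rate. It also attains the oracle constant whenever that rate is slower than the saturation rate $n^{-4q/(4q+1)}$.
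\end{remark}

Next consider the linear part. Let $\hat\beta_0$ be its estimate at $\hat w$. Let $\bar\beta_0$ be the most undersmoothed estimate, which uses all $p$ basis functions and no penalty, and let $V=\Cov(\bar\beta_0)$ be its sandwich covariance matrix.

\begin{theorem}\label{par}
Assume Conditions 1--5 with $q=\infty$. Suppose that $\|(I-w_k^{(J)})\theta_k\|^2/P\to\infty$ for every $k\ge1$ and every fixed $J$. Then
\[
V^{-1/2}(\hat\beta_0-\bar\beta_0)=o_p(1)\qquad\text{and}\qquad V^{-1/2}(\hat\beta_0-\beta_0)\to N(0,I)\ \text{ in distribution}.
\]
\end{theorem}

In the example, the added assumption holds if no $f_k$ is itself a spline with finitely many of the given knots. Indeed, its numerator is then at least of order $n$, while $P=o_p(n)$. Selecting the knots by cross-validation thus has no first-order effect on $\hat\beta_0$.

\section{Limits of termwise optimality}\label{sec3}
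\subsection{Dependence between the terms}
The exponent in Condition 3 and the remainder $D$ cannot be improved. The examples below have Gaussian errors and $W_i=\Sigma_i=I$.

\begin{theorem}\label{sharp}
There are sequences of models satisfying Conditions 1, 2, 4 and 5 with the following properties.
\begin{enumerate}
\item[(i)] For any given $t\in[0,1/2]$: inequality \eqref{weak} holds, $q=\infty$ and $R_0^*=1$, but $L_0(\hat w)\to\infty$ in probability.
\item[(ii)] For any given finite $q$: Condition 3 holds, $R_0^*=1$ and $D\asymp n^{1/(4q+1)}$, but $D/L_0(\hat w)=O_p(1)$.
\item[(iii)] In a varying-coefficient model with three coefficient functions and $q=\infty$: $f_3=0$ and $R_3^*=0$, but $L_3(\hat w)\ge cp\to\infty$ with probability tending to one.
\end{enumerate}
\end{theorem}

Part (ii) is the phenomenon of Rice (1986). Part (iii) concerns a common use of LsoCV [Huang, Wu and Zhou (2002)]. In a varying-coefficient model all the terms are functions of time, so their high frequencies remain correlated. Cross-validation may then use one coefficient function as a cheap proxy for two others. Giving each coefficient its own smoothing parameter is therefore not, in general, a substitute for a two-step method such as that of Fan and Zhang (1999).

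\subsection{The unweighted score}\label{sec-unw}
Let $\hat w^{\,u}$ minimize the score obtained by deleting $W_i^{-1}$ from \eqref{cv}, while keeping it in \eqref{pls}.

\begin{theorem}\label{unw}
Let $q$ be finite, $T\le n$ and $T/n^{1/(4q)}\to\infty$. There are Gaussian models with one penalized term, $n_i=T$ and $W_i=\Sigma_i=I+\mathbf 1\mathbf 1^T$, satisfying Conditions 1--5, in which
\[
\frac{L_1(\hat w)}{\min L_1^o}\to1\qquad\text{and}\qquad\frac{L_1(\hat w^{\,u})}{\min L_1^o}\to\infty\qquad\text{in probability}.
\]
\end{theorem}

The random intercepts of the held-out subjects add noise to the unweighted score that overwhelms the loss. In these models $L_1$ is within a factor two of the unweighted squared error, so the failure does not come from our choice of loss. There is no conflict with Xu and Huang (2012), whose Condition 3 excludes these models. We have not settled termwise optimality of the unweighted score when $W\ne I$ and the cluster sizes are bounded.

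\appendix
\section*{Appendix: Technical proofs}
We begin with five lemmas, of which Lemmas~\ref{two} and~\ref{dyadic} carry the main argument. Theorems~\ref{main} and~\ref{par} come next, followed by Proposition~\ref{prop} and the results of Section~\ref{sec3}.

Put $\Psi=\Gamma-I$, $z=\Phi^T\eps$ and $\sigma_{kj}^2=\Var(z_{kj})\in[c,C]$. The unpenalized estimate is
\[
\bar\theta=\Gamma^{-1}\Phi^TY=\theta+z+v,\qquad v=\Gamma^{-1}(\Phi^Tr-\Psi z).
\]
Conditions 1, 2 and 4 give $\|\bar\theta-\theta\|^2=O_p(p)$. Condition 3 gives $E\|\Psi z\|^2\le C\sum_jj^{-2t}\le C$, and then $\|v\|=O_p(1)$. Let $A=A(w)$ be the hat matrix of \eqref{canon}, and define
\begin{gather*}
g=g(w)=(I-w)\bar\theta,\qquad d=d(w)=\bar\theta-\hat\theta(w),\qquad \vartheta(w)=\|g(w)\|_-,\\
U(w)=\|Y-AY\|^2+2\tr(A\Omega),\qquad U_k(w_k)=\|(I-w_k)\bar\theta_k\|^2+2\sum_jw_{kj}\sigma_{kj}^2 .
\end{gather*}
The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of weights are vector norms.

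\begin{lem}\label{alg}
Under Condition 2, $\|(I+w\Psi)^{-1}\|\le C$ for all $w\in[0,1]^p$. With $G(w)=(I+w\Psi)^{-1}w$, we have $A=\Phi G(w)\Phi^T$, $0\le A\le\Pi$, and
\begin{gather}
G(\tilde w)-G(w)=(I+\tilde w\Psi)^{-1}(\tilde w-w)(I+\Psi w)^{-1},\label{res}\\
d=g-w\Psi d,\qquad \|Y-AY\|^2=\|Y-\Pi Y\|^2+d^T\Gamma d.\label{dg}
\end{gather}
If Condition 3 also holds, then $\|\Psi d\|\le C\vartheta(w)$.
\end{lem}

\begin{proof}
We have $\|\Gamma\|\le m+1$, and $M=I-w+w^{1/2}\Gamma w^{1/2}$ satisfies $M\ge\min(1,c)I$. Direct multiplication gives $(I+w\Psi)^{-1}=I-w^{1/2}M^{-1}w^{1/2}\Psi$. Hence the inverse is bounded and $G(w)=w^{1/2}M^{-1}w^{1/2}$. The normal equations are $(I+w\Psi)\hat\theta=w\Gamma\bar\theta$, which give the formula for $A$ and the first part of \eqref{dg}. The second part is Pythagoras' theorem. For positive weights $G(w)=(\Gamma+w^{-1}-I)^{-1}\le\Gamma^{-1}$, and the inequality extends to all weights by continuity. Identity \eqref{res} follows from $G(w)=G(w)^T=w(I+\Psi w)^{-1}$. Finally, $\Psi d=(I+\Psi w)^{-1}\Psi g$.
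\end{proof}

\begin{lem}\label{cvu}
Under Conditions 1, 2, 4 and 5,
\[
\sup_{w\in\cW}\frac{|\CV(w)-U(w)|}{1+\|g(w)\|^2/P}=o_p(1),\qquad\text{and}\qquad\|g(\hat w)\|^2=O_p(P).
\]
\end{lem}

\begin{proof}
Let $A_d$ be the block diagonal part of $A$, so that $\|A_d\|\le h\to0$. The deletion formula [Xu and Huang (2012), Lemma 3.1], applied to the transformed data, states that $\CV=\|(I-A_d)^{-1}(Y-AY)\|^2$. Write $Y-AY=\eps-\delta$, where $\delta=\Phi b-r$ and $b=\hat\theta-\theta$. By Lemma~\ref{alg}, uniformly in $w$,
\begin{equation}\label{bb}
\|b\|\le C\|g\|+O_p(p^{1/2}).
\end{equation}
Let $\xi_i=\eps_i^T\Pi_{ii}\eps_i$. Condition 1 gives $E\xi_i\le C\tr\Pi_{ii}$ and $E\xi_i^2\le C(\tr\Pi_{ii})^2$. We have $0\le(I-A_d)^{-2}-I-2A_d\le CA_d^2$ and $\|A_d\eps\|^2\le h\sum_i\xi_i$. Therefore
\begin{equation}\label{expand}
\CV-U=2\{\eps^TA_d\eps-\tr(A\Omega)\}-4b^T\Phi^TA_d\eps+4r^TA_d\eps+O\Bigl(h\|\delta\|^2+h\sum_i\xi_i\Bigr).
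\end{equation}

Let $\Phi_{(i)}$ be the rows of $\Phi$ for subject $i$. Then $\|\Phi_{(i)}\|^2\le Ch$ and $\|\Phi_{(i)}^T\eps_i\|^2\le C\xi_i$. Each of $\eps^TA_d\eps$, $\Phi^TA_d\eps$ and $r^TA_d\eps$ is a sum of independent terms, one per subject. Their norms are at most $CF_i$, where, respectively,
\[
F_i^2=\xi_i^2,\qquad F_i^2=h^2\xi_i,\qquad F_i^2=h\xi_i\|r_{(i)}\|^2,
\]
and $r_{(i)}$ is the block of $r$ for subject $i$. By \eqref{res}, the terms are also $CF_i$-Lipschitz in $\|w\|_\infty$.

In a totally ordered family, $\|w_k-\tilde w_k\|_\infty\le|\sum_j(w_{kj}-\tilde w_{kj})|$. Since $p\le nh\le n$, the set $\cW$ has an $n^{-1/2}$-net with at most $n^C$ points. Symmetrize each sum by random signs and condition on $\eps$. At a net point, its norm is sub-Gaussian with scale $C(\sum F_i^2)^{1/2}$. Passing to the net costs at most $Cn^{-1/2}\sum F_i\le C(\sum F_i^2)^{1/2}$. The expected suprema of the three centered sums are therefore at most
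\[
C(hp\log n)^{1/2},\qquad Ch(p\log n)^{1/2},\qquad Ch\|r\|(\log n)^{1/2}.
\]
With \eqref{bb}, \eqref{expand} and $hP\log n\to0$, this proves the first claim.

For the second, use $\CV(\hat w)\le\CV(\mathbf 1)$, $g(\mathbf 1)=0$ and $U(w)-U(\mathbf 1)\ge c\|g(w)\|^2-Cp$, which follows from \eqref{dg}.
\end{proof}

The next lemma compares two choices of weights. In part (i) it is essential that $\vartheta$ appears only at the choice that smooths less.

\begin{lem}\label{two}
Assume Conditions 1--3. Let $w,\tilde w\in\cW$, $x=(\tilde w-w)\bar\theta$ and $\vartheta_*=\vartheta(w)+\vartheta(\tilde w)$.
\begin{enumerate}
\item[(i)] If $w\le\tilde w$, then $U(w)-U(\tilde w)\ge c\|x\|^2-C\vartheta(\tilde w)^2-C\|\tilde w-w\|_1$.
\item[(ii)] In all cases,
\[
\Bigl|U(w)-U(\tilde w)-\sum_k\{U_k(w_k)-U_k(\tilde w_k)\}\Bigr|\le C\vartheta_*(\|x\|+\vartheta_*)+C\|\tilde w-w\|_2 .
\]
\end{enumerate}
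\end{lem}

\begin{proof}
A tilde marks quantities evaluated at $\tilde w$. Put $\Delta=d-\tilde d$ and $\ell=\Psi\tilde d$, so that $\|\ell\|\le C\tilde\vartheta$. Since $x=g-\tilde g$, \eqref{dg} gives
\begin{equation}\label{Delta}
(I+w\Psi)\Delta=x+(\tilde w-w)\ell,\qquad \Gamma\tilde d=\tilde g+(I-\tilde w)\ell .
\end{equation}
Hence $\|\Delta\|\le C(\|x\|+\tilde\vartheta)$ and $\|x\|\le C(\|\Delta\|+\tilde\vartheta)$. From \eqref{Delta} we also get
\[
\Delta^T\Gamma\tilde d=x^T\tilde g-\Delta^T\Psi w\tilde g+\ell^T(\tilde w-w)\tilde g+\Delta^T(I-\tilde w)\ell .
\]
Here $\|\Psi w\tilde g\|\le C\|w\tilde g\|_-\le C\tilde\vartheta$, and $(\tilde w-w)\tilde g=(I-\tilde w)x$ has norm at most $\|x\|$. Thus
\begin{equation}\label{rss}
d^T\Gamma d-\tilde d^T\Gamma\tilde d=\Delta^T\Gamma\Delta+2x^T\tilde g+O\{\tilde\vartheta(\|x\|+\tilde\vartheta)\}.
\end{equation}
For the trace term, let $e_{kj}$ be a coordinate vector. Then $(I+w\Psi)^{-1}e_{kj}=e_{kj}-G(w)\Psi e_{kj}$ and $\|\Psi e_{kj}\|\le Cj^{-t}$. By \eqref{res} and $\|\Phi^T\Omega\Phi\|\le C$,
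\begin{equation}\label{trace}
\tr(\tilde A\Omega)-\tr(A\Omega)=\sum_{k,j}(\tilde w_{kj}-w_{kj})\{\sigma_{kj}^2+O(j^{-t})\}.
\end{equation}

If $w\le\tilde w$, then $x^T\tilde g\ge0$. Also $\Delta^T\Gamma\Delta\ge c\|x\|^2-C\tilde\vartheta^2$. Part (i) follows from \eqref{rss} and \eqref{trace}.

For (ii), Lemma~\ref{alg} gives $\|\Delta-x\|+\|\Psi\Delta\|\le C\vartheta_*$. So $\Delta^T\Gamma\Delta=\|x\|^2+O\{\vartheta_*(\|x\|+\vartheta_*)\}$. Now use $\|x\|^2+2x^T\tilde g=\|g\|^2-\|\tilde g\|^2$ in \eqref{rss}, and the Cauchy--Schwarz inequality with $\sum_jj^{-2t}<\infty$ in \eqref{trace}.
\end{proof}

Let $w^{(J)}\in\cW$ have blocks $w_k^{(J)}$. The coordinatewise maximum $w\vee w^{(J)}$ belongs to $\cW$ for every $w\in\cW$, because each $\cW_k$ is totally ordered.

\begin{lem}\label{dyadic}
Assume Conditions 1--5. Let $w$ be a random element of $\cW$ such that, with probability tending to one,
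\begin{equation}\label{local}
\|(\tilde w-w)\bar\theta\|^2\le C\{1+\|\tilde w-w\|_1+\vartheta(\tilde w)^2\}\quad\text{for all }\tilde w\in\cW\text{ with }\tilde w\ge w .
\end{equation}
Then $\vartheta(w)=O_p(D^{1/2})$ and
\[
\sup_{i\ge0}\,2^{i(t-1/2)}\,\vartheta\bigl(w\vee w^{(2^iD)}\bigr)=O_p(D^{1/2}).
\]
\end{lem}

\begin{proof}
Work on the event \eqref{local}. For integers $i\ge0$ put
\[
J_i=2^iD,\qquad u^i=w\vee w^{(J_i)},\qquad a_i=\vartheta(u^i),\qquad x^i=(u^{i+1}-u^i)\bar\theta .
\]
Then $a_i\le a_{i+1}+\|x^i\|_-$, and $a_i\to0$ as $i\to\infty$. We have $0\le u^{i+1}-u^i\le u^{i+1}-w$ and $\|u^{i+1}-w\|_1\le CJ_i$. So \eqref{local} gives
\begin{equation}\label{xi}
\|x^i\|\le C(J_i^{1/2}+a_{i+1}).
\end{equation}
The coordinates with $j>2^i$ contribute at most $2^{-2it}\|x^i\|^2$ to $\|x^i\|_-^2$. For the others, use $u^{i+1}-u^i\le\mathbf 1-w^{(J_i)}$. If $q=\infty$, they vanish. If $q<\infty$, then $4q\ge2t$, and they contribute at most
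\[
C\sum_{k\ge1}\sum_{j\le2^i}j^{-2t}(j/J_i)^{4q}\bar\theta_{kj}^2\le C2^{-2it}D^{-4q}\sum_{k\ge1}\|\bar\theta_k\|^2=2^{-2it}O_p(D),
\]
by \eqref{D}. Together with \eqref{xi}, this yields a variable $B=O_p(1)$, not depending on $i$, such that
\[
a_i\le(1+C2^{-it})a_{i+1}+B2^{-i(t-1/2)}D^{1/2}.
\]
The product $\prod_i(1+C2^{-it})$ is finite and $t>1/2$. Iteration gives $a_i\le CB2^{-i(t-1/2)}D^{1/2}$. Finally, one more use of \eqref{local} gives
\[
\vartheta(w)\le a_0+\|(u^0-w)\bar\theta\|\le C(a_0+D^{1/2}).\qedhere
\]
\end{proof}

The last lemma concerns a single term. It uses the ordered-process argument of Kneip (1994) and Cao and Golubev (2006). We give the proof because the $z_{kj}$ are dependent and have only four moments.

\begin{lem}\label{one}
Under Conditions 1--5, there is a random variable $\zeta_k$, not depending on $w_k$, such that
\[
\sup_{w_k\in\cW_k}\frac{|U_k(w_k)-\zeta_k-R_k(w_k)|+|L_k^o(w_k)-R_k(w_k)|}{\{1+R_k(w_k)\}^{3/5}}=O_p(1).
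\]
\end{lem}

\begin{proof}
Drop the index $k$, and put $s(w)=\|(I-w)\theta\|^2$. Then $R=\|r_k\|^2+s+\sum_jw_j^2\sigma_j^2$, and
\begin{align*}
L^o-R&=\sum_jw_j^2(z_j^2-\sigma_j^2)-2z^Tw(I-w)\theta,\\
U_k-R&=\|z\|^2-\|r_k\|^2+2z^Tv-\sum_j(2w_j-w_j^2)(z_j^2-\sigma_j^2)+2z^T(I-w)^2\theta\\
&\qquad+O\{\|v\|(\|v\|+s^{1/2}+\|wz\|)\}.
\end{align*}
The first three terms of the second expansion form $\zeta_k$.

Let $S_J=\sum_{j\le J}(z_j^2-\sigma_j^2)$. For $J'<J$, the increment $S_J-S_{J'}$ is a centered quadratic form $\eps^TQ\eps$, where $Q\le\Pi$ is a projection of rank $J-J'$. By independence of the subjects, its variance is at most $C\tr Q+C\sum_i(\tr Q_{ii})^2\le C(J-J')$. Splitting $\{1,\dots,J\}$ into dyadic intervals gives $E\max_{J\le2^l}S_J^2\le C2^l(l+1)^2$. Hence $B=\max_J|S_J|/J^{3/5}=O_p(1)$. For a nonincreasing sequence $u_j\in[0,1]$, extended by zero, summation by parts and H\"older's inequality give
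\[
\Bigl|\sum_ju_j(z_j^2-\sigma_j^2)\Bigr|\le B\sum_J(u_J-u_{J+1})J^{3/5}\le B\Bigl(\sum_ju_j\Bigr)^{3/5}.
\]
Take $u=w$ and $u=w^2$, and note that $\sum_jw_j\le C(1+R)$. This bounds the quadratic terms, and shows that $\|wz\|^2\le O_p(1)(1+R)$ uniformly.

For the linear terms, let $\alpha(w)$ be $(I-w)\theta$ or $w(I-w)\theta$; the vector $(I-w)^2\theta$ is their difference. Since the family is ordered,
\[
\|\alpha(w)-\alpha(\tilde w)\|^2\le\|(w-\tilde w)\theta\|^2\le|s(w)-s(\tilde w)|,\qquad\alpha(\mathbf 1)=0 .
\]
Condition 1 gives $E(z^T\alpha)^4\le C\|\alpha\|^4$ for every fixed $\alpha$. Kolmogorov's chaining bound, in the index $s$, yields $E\sup_{s(w)\le2^l}\{z^T\alpha(w)\}^4\le C2^{2l}$. Summing over $l\ge0$ shows that $\sup_w|z^T\alpha(w)|/\{1+s(w)\}^{3/5}=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\tilde w\ge\hat w$, then $\|g(\tilde w)\|^2\le\|g(\hat w)\|^2=O_p(P)$. By Lemma~\ref{cvu}, $U(\hat w)\le U(\tilde w)+o_p(1)$ uniformly over such $\tilde w$. Lemma~\ref{two}(i) then shows that $\hat w$ satisfies \eqref{local}. By Lemma~\ref{dyadic},
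\begin{equation}\label{leak}
\vartheta(\hat w)=O_p(D^{1/2}).
\end{equation}
By \eqref{dg},
\begin{equation}\label{rep}
\hat\theta(\hat w)=\hat w\bar\theta+\hat w\Psi d=\hat w(\theta+z)+\hat w(v+\Psi d).
\end{equation}
Since $\|v\|=O_p(1)$ and $\|\Psi d\|\le C\vartheta(\hat w)$, this proves \eqref{main1}. For $k=0$ it also gives \eqref{main2}, because $\cW_0$ is a single point and $L_0^o=O_p(1)$.

Fix $k\ge1$ and let $w_k^\circ$ minimize $U_k$. For $\tilde w_k\ge w_k^\circ$,
\[
\|(\tilde w_k-w_k^\circ)\bar\theta_k\|^2\le\|(I-w_k^\circ)\bar\theta_k\|^2-\|(I-\tilde w_k)\bar\theta_k\|^2\le C\|\tilde w_k-w_k^\circ\|_1 .
\]
Thus the element of $\cW$ with block $w_k^\circ$ and all other weights equal to one satisfies \eqref{local}. It follows that $\|(I-w_k^\circ)\bar\theta_k\|_-=O_p(D^{1/2})$. Taking $\tilde w_k=\mathbf 1$ also gives $\|(I-w_k^\circ)\bar\theta_k\|^2\le Cp$.

Now let $\tilde w$ be $\hat w$ with its $k$th block replaced by $w_k^\circ$. By these bounds and \eqref{leak}, $\vartheta(\tilde w)=O_p(D^{1/2})$ and $\|g(\tilde w)\|^2=O_p(P)$. Since $\CV(\hat w)\le\CV(\tilde w)$, Lemmas~\ref{cvu} and~\ref{two}(ii) give
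\[
U_k(\hat w_k)\le U_k(w_k^\circ)+O_p(1)\bigl\{D+D^{1/2}\|(w_k^\circ-\hat w_k)\bar\theta_k\|+\|w_k^\circ-\hat w_k\|_2\bigr\}.
\]
Write $\hat R=R_k(\hat w_k)$, $R^\circ=R_k(w_k^\circ)$ and $S=1+\hat R+R^\circ$. We have $\|w_k^\circ-\hat w_k\|_2\le CS^{1/2}$ and, by Lemma~\ref{one},
\[
\|(w_k^\circ-\hat w_k)\bar\theta_k\|\le L_k^o(w_k^\circ)^{1/2}+L_k^o(\hat w_k)^{1/2}+\|v\|\le O_p(1)S^{1/2}.
\]
Applying Lemma~\ref{one} to $U_k$, we obtain
\[
\hat R\le R^\circ+O_p(1)\{D+(DS)^{1/2}+S^{3/5}\},\qquad R^\circ\le R_k^*+O_p(1)(1+R^\circ)^{3/5}.
\]
These inequalities first give $S=O_p(R_k^*+D)$. They then show that $\hat R-R_k^*$, which is nonnegative, has the order stated in \eqref{main2}. By \eqref{main1} and Lemma~\ref{one}, so does $L_k(\hat w)-\hat R$. Lemma~\ref{one} also gives $\min L_k^o=R_k^*+O_p\{(1+R_k^*)^{3/5}\}$. This proves \eqref{main2} and its two consequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{par}]
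We have $\|(I-\hat w)\theta\|\le\|g(\hat w)\|+\|\bar\theta-\theta\|=O_p(P^{1/2})$. By the added assumption and the ordering, $\hat w\ge w^{(2^i)}$ with probability tending to one, for each fixed $i$. The second claim of Lemma~\ref{dyadic}, with $D=1$, now gives $\vartheta(\hat w)=o_p(1)$. By \eqref{rep}, $\hat\theta_0(\hat w)-\bar\theta_0=o_p(1)$.

By Condition 4, $\bar\theta_0-\theta_0=(\Gamma^{-1}z)_0+o(1)$, and the covariance matrix of this vector has eigenvalues between $c$ and $C$. Each linear combination of $(\Gamma^{-1}z)_0$ has the form $\sum_iu_i^T\eps_i$ with $u=\Pi u$. Then $\|u_i\|^2\le h\|u\|^2$, so $\sum_iE(u_i^T\eps_i)^4\le Ch\|u\|^4$. Lyapunov's theorem applies. The claims follow because $\beta_0$ is an invertible linear function of $\theta_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For functions $u,f$ of the covariate vector, let $\langle u,f\rangle_n$ be the average over subjects of $(u(x_{ij}))_j^TW_i^{-1}(f(x_{ij}))_j$, and let $\langle u,f\rangle$ be its expectation. The corresponding norms are $\|\cdot\|_n$ and $\|\cdot\|$. With $\gamma=1/(1+\kappa T)$ we have $W_i^{-1}=I-(1-\gamma)\mathbf 1\mathbf 1^T/T$, and hence
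\begin{equation}\label{ip}
\langle u,f\rangle=(1-\gamma)(T-1)\,E[u(x_{11})\{f(x_{11})-f(x_{12})\}]+\gamma T\,E\{u(x_{11})f(x_{11})\}.
\end{equation}
The first expectation equals $E\Cov\{u(x_{11}),f(x_{11})\mid Z_1\}$, and $\gamma T\asymp1$. For a constant $\alpha$ and mean-zero functions $u_l$ of distinct coordinates, the density bounds therefore give
\begin{equation}\label{equiv}
\Bigl\|\alpha+\sum_lu_l\Bigr\|^2\asymp\alpha^2+\sum_l\nu_l\|u_l\|_{L^2}^2 .
\end{equation}

\emph{Condition 2 and the leverage.} Let $\mathcal V$ be the sum of the fitting spaces. The knots are quasi-uniform, so splines satisfy $\|u\|_\infty^2\le Cp\|u\|_{L^2}^2$. By \eqref{equiv}, the Gram matrix that one subject contributes, in an orthonormal basis of $\mathcal V$, has trace at most $Cp$. The matrix Bernstein inequality [Tropp (2012)] gives, with probability tending to one,
\begin{equation}\label{bern}
|\langle u,f\rangle_n-\langle u,f\rangle|\le\eta\|u\|\|f\|\quad(u,f\in\mathcal V),\qquad\eta=C(p\log n/n)^{1/2}.
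\end{equation}
On this event $h\le Cp/n$. Condition 2 follows from \eqref{equiv} and \eqref{bern}, since centering in the sample minimizes $\|\cdot\|_n$ over additive constants.

\emph{Condition 5.} Only the penalized case needs an argument. Scale the penalty as $\nu_k\int(f^{(q)})^2$ and take its eigenvalues relative to $\|f\|_n^2$, which is of the order of $\nu_k$ times the squared $L^2$ norm modulo constants. The first $q-1$ eigenvalues vanish. The others satisfy $\gamma_{kj}\asymp j^{2q}$ by the min--max principle. The upper bound uses the inverse inequality $\|f^{(q)}\|_{L^2}\le Cj^q\|f\|_{L^2}$ on the $j$th nested space. The lower bound uses the eigenvalues of the same form on the whole Sobolev space, which are of order $j^{2q}$. Condition 5 follows.

\emph{Condition 3.} Let $k\ge1$, let $u$ be a mean-zero function of a coordinate $l\ne k$, and let $u^*$ be its $\langle\cdot,\cdot\rangle$-projection onto all square integrable functions of coordinate $k$. Then $u^*$ has mean zero and $\|u^*\|_{L^2}\le C\nu_k^{-1/2}\|u\|$. We claim that
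\begin{equation}\label{lip}
\operatorname{Lip}(u^*)\le C\nu_k^{-1/2}\|u\|.
\end{equation}
If $k$ is subject-level, \eqref{ip} shows that $u^*$ is the conditional mean of $u$ given coordinate $k$, and \eqref{lip} follows from the Lipschitz densities. If $k$ is observation-level, with density $\pi_k$, the normal equations from \eqref{ip} have the form
\[
\pi_k(x)u^*(x)=\int H_1(x,x')u^*(x')\,dx'+\frac{\nu_l}{T}\int H_2(x,x')u(x')\,dx'.
\]
The kernels $H_1,H_2$ are linear combinations of pair densities with bounded coefficients. This gives \eqref{lip} again. Constants are fixed by the projection, so \eqref{equiv} extends \eqref{lip} to every $u$ in the fitting space of a term other than $k$, including the linear part.

By spline quasi-interpolation [Schumaker (2007)], the $J$th nested space, with constants included, contains a $u_J$ such that
\[
\|u^*-u_J\|\le C\|u\|/J,\qquad\text{and, in the penalized case,}\quad\nu_k\int(u_J^{(q)})^2\le CJ^{2q-2}\|u\|^2 .
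\]
For every spline $f$ of term $k$ we have $\langle u-u^*,f\rangle=0$. So \eqref{bern} gives
\begin{equation}\label{near}
|\langle u-u_J,f\rangle_n|\le C(\eta+J^{-1})\|u\|\|f\|.
\end{equation}
Let $f$ be spanned by the basis functions of term $k$ with indices above $J$. For regression splines, $\langle u_J,f\rangle_n=0$. For penalized splines, the bounds on the penalty of $u_J$ and on $\gamma_{kj}$ give $|\langle u_J,f\rangle_n|\le CJ^{-1}\|u\|\|f\|$.

Choose $1/2<t<t'<(1-a)/(2a)$. Then $t'<1$ and $\eta\le Cp^{-t'}$. Hence the submatrix of $\Phi_l^T\Phi_k$ formed by the columns $j>J$ has norm at most $CJ^{-t'}$. Splitting a vector into dyadic blocks and applying the Cauchy--Schwarz inequality gives \eqref{weak}. The boundedly many columns of the linear part need no argument.

\emph{Condition 4.} Subtracting a spline from $f_k$ leaves a function $e$ with $\|e\|_\infty\le Cp^{-s_k}$. Thus $\|e\|$ and $\|e\|_n$ are at most $C\tau$, where $\tau=\nu_k^{1/2}p^{-s_k}$. The vector $r_k$ represents $e-e^*$, where $e^*$ is the sample projection of $e$ onto the splines of term $k$, constants included. So $\|r_k\|^2\le Cn\tau^2$, and
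\[
hP\log n\le Cp^2\log n/n+C\sum_k\nu_kp^{1-2s_k}\log n\to0 .
\]
For $u$ as above and $J=p_k$,
\[
\langle u,e-e^*\rangle_n=\langle u-u_J,e\rangle_n-\langle u-u_J,e^*\rangle_n .
\]
Since $1/p\le C\eta$, the last term is at most $C\eta\tau\|u\|$ by \eqref{near}. The population version of the first term is $\langle u^*-u_J,e\rangle$, which obeys the same bound. Its sampling error is $O_p\{(p/n)^{1/2}\tau\}\|u\|$ uniformly in $u$, as is seen by summing variances over an orthonormal basis of $\mathcal V$. Since also $\Phi_k^Tr_k=0$, we conclude that $\|\Phi^Tr_k\|^2=O_p(n\eta^2\tau^2)=O_p(\nu_kp^{1-2s_k}\log n)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Throughout, $r=0$ and $p_k=\lfloor n^{1/3}\rfloor$ for $k\ge1$. In (i) and (ii), take $m=p_0=1$ and give every subject the design $n^{-1/2}\Gamma^{1/2}$, where $\Gamma$ has identity diagonal blocks and $\Phi_1^T\Phi_0=\psi$ with $\|\psi\|\le1/2$. Then $h=p/n$, Conditions 1, 2 and 4 hold, and $\|v\|=O_p(1)$.

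(i) Use the weights $1\{j\le K\}$, $0\le K\le p_1$. Set
\[
H=\sum_{j\le p_1}j^{-2t}\to\infty,\qquad\psi_j=\frac{j^{-2t}}{4H^{1/2}},\qquad\theta_{1j}=\frac12 .
\]
Inequality \eqref{weak} follows from the Cauchy--Schwarz inequality. Put $\rho_K=1-\sum_{j\le K}\psi_j^2\in[15/16,1]$. Solving \eqref{dg} gives
\[
d_0=-\rho_K^{-1}\sum_{j>K}\psi_j\bar\theta_{1j},\qquad d^T\Gamma d=\sum_{j>K}\bar\theta_{1j}^2-\rho_Kd_0^2 .
\]
The $z_{1j}$ are independent standard normal variables. Kolmogorov's inequality and the strong law give, uniformly in $K$,
\[
\sum_{j>K}\psi_j\bar\theta_{1j}=\frac{\sum_{j>K}j^{-2t}}{8H^{1/2}}+O_p(1),\qquad\sum_{j\le K}(2-\bar\theta_{1j}^2)\ge\frac K2-O_p(1).
\]
Therefore $U(K)-U(0)\ge K/2-H/50-O_p(1)$. Here $\|g\|^2=O_p(p)$ uniformly, so $\CV-U=o_p(1)$ uniformly by Lemma~\ref{cvu}. Hence $\hat K\le H/2$ with probability tending to one. In that case $\sum_{j>\hat K}j^{-2t}\ge H/2$ and $|d_0|\ge H^{1/2}/16-O_p(1)$. Since $\hat\theta_0-\theta_0=O_p(1)-d_0$, the claim follows.

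(ii) Take $\psi=(1/2,0,\dots,0)^T$, $\theta_1=(n^{1/2},0,\dots,0)^T$ and $w_{1j}=(1+\lambda j^{2q})^{-1}$. Condition 3 holds and $R_1^*\asymp D\asymp n^{1/(4q+1)}$. The proof of Theorem~\ref{main} gives $R_1(\hat w_1)=O_p(D)$. Since $p_1/D\to\infty$, the variance part of $R_1$ forces $\hat\lambda^{-1/(2q)}=O_p(D)$. The first coordinate of $g_1(\hat w)$ is $g_{11}=\{n^{1/2}+O_p(1)\}\hat\lambda/(1+\hat\lambda)$, so $D/g_{11}^2=O_p(1)$. Finally, \eqref{dg} gives $d_0=-g_{11}/(2-\hat w_{11}/2)$, and again $\hat\theta_0-\theta_0=O_p(1)-d_0$.

(iii) Let $E(y_{ij})=\sum_{k=1}^3x_{ik}f_k(t_j)$, with $p_1$ common times $t_j$. Use one orthonormal basis on these times for all three functions, with weights $1\{j\le K_k\}$. Take bounded regressors whose sample second-moment matrix $M$ has unit diagonal, $M_{12}=0$ and $M_{13}=M_{23}=2/3$. Then $\Gamma=M\otimes I$ is positive definite and $h\le Cp/n$. Let $\theta_{1j}=\theta_{2j}=2$ and $\theta_{3j}=0$ for all $j$.

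Up to a term free of the weights, $U$ is a sum of contributions from the frequencies $j$. The $j$th depends only on the set $\mathcal S_j=\{k:K_k\ge j\}$ and on data that are independent and identically distributed over $j$. For $\mathcal S_j=\mathcal S$, its mean is a constant plus $|\mathcal S|$ plus the squared $M$-distance from $(2,2,0)$ to the vectors supported on $\mathcal S$. Apart from the constant, this is $8$ for $\emptyset$, $5$ for $\{1\}$ and $\{2\}$, $17/9$ for $\{3\}$, and at least $2$ for larger sets.

The map $j\mapsto\mathcal S_j$ is constant on at most four intervals, so $U$ differs from the sum of these means by a constant plus $o_p(p)$, uniformly. By Lemma~\ref{cvu}, the selected sets equal $\{3\}$ on an interval of length $p_1-o_p(p)$. There $\hat\theta_{3j}=8/3+z_{3j}$. Thus $L_3(\hat w)\ge7p_1$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unw}]
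Put $N=nT$ and $D_0=N^{1/(4q+1)}$. The assumptions give $T/D_0\to\infty$ and $D_0\le n^{2/5}$. Choose $p<T$ with $p/D_0\to\infty$ and $p\le D_0\log n$. Let $u_0=T^{-1/2}\mathbf 1,u_1,\dots,u_p$ be orthonormal in $\mathbb R^T$, and let $s_i=(-1)^i$. There is no linear part, and the transformed design of subject $i$ has columns
\[
n^{-1/2}\{(1-1/T)^{1/2}u_1+s_iT^{-1/2}u_0\},\quad n^{-1/2}u_2,\ \dots,\ n^{-1/2}u_p .
\]
On the original scale, the first basis function varies about equally within and between subjects. Take $\theta_1=(N^{1/2},0,\dots,0)^T$ and $w_j=(1+\lambda j^{2q})^{-1}$. Then $\Gamma=I$, $h=p/n$ and $D\asymp D_0$, and Conditions 1--5 hold. Moreover $L_1=L_1^o$, the difference $U-U_1$ is constant, and $R_1^*\asymp D$. The first limit follows from Lemmas~\ref{cvu} and~\ref{one}.

Since $W_i=I+Tu_0u_0^T$, the unweighted score is $\CV+T\sum_i(u_0^Te_i)^2$, where $e_i$ is the transformed held-out residual. Each subject contributes $I/n$ to $\Gamma$. So the first coefficient fitted without subject $i$ is $(1-\alpha)(N^{1/2}+\omega_i)$, where $\alpha=\lambda/(1-1/n+\lambda)$ and $\omega_i$ is a centered normal variable of bounded variance that does not depend on $\lambda$. Hence
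\[
u_0^Te_i=u_0^T\eps_i-s_iN^{-1/2}\omega_i+\alpha s_i(1+N^{-1/2}\omega_i).
\]
Put $b=\alpha(N/D)^{1/2}$ and $Z=n^{-1/2}\sum_is_iu_0^T\eps_i\sim N(0,1)$. Expanding the square gives
\[
T\sum_i(u_0^Te_i)^2=\text{const}+2(TD)^{1/2}\{Z+o_p(1)\}b+D\{1+o_p(1)\}b^2,
\]
where the constant and the $o_p(1)$ terms do not depend on $\lambda$.

For $\lambda\le1$ we have $R_1\asymp Db^2+\min(p,Db^{-1/(2q)})$, and for $\lambda>1$ we have $R_1\ge N/4$. Given $M>0$, there is thus an $M_1>1$ such that $R_1\le MD$ implies $b\in[1/M_1,M_1]$ for large $n$. On the larger interval $[1/(2M_1),2M_1]$ we have $R_1=O(D)$, so $\CV=\text{const}+O_p(D)$ there, by Lemmas~\ref{cvu} and~\ref{one}. Since $D=o(T)$, the unweighted score equals
\[
\text{const}+2(TD)^{1/2}\{Zb+o_p(1)\}
\]
uniformly on that interval. As $Z$ is standard normal, with probability tending to one an endpoint of the larger interval has a smaller score than every point of $[1/M_1,M_1]$. Hence $R_1(\hat w^{\,u})/D\to\infty$ in probability, and Lemma~\ref{one} gives the second limit.

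Finally, $\|W^{1/2}\Phi x\|^2=\|x\|^2+x_1^2$ for all $x$. This justifies the comparison of losses made after the theorem.
\end{proof}

\end{document}
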